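\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\title{On the Stability of Adaptive Optimization Methods:\\ A Proof by One Scalar Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nguyen, Pham, Reddi and P\'oczos bounded the effect of replacing one training example on the output of an adaptive optimizer with a smooth non-convex loss. Their proof estimates the operator norm of a time-dependent system of two recursions. We give a short, self-contained proof that uses one scalar potential. It yields their bound with both exponential factors removed. The underlying observation also shows that, with step size $c/t$, Adam is $O(T^r/n)$-uniformly stable after $T$ steps on $n$ examples, for some $r<1$ and for every choice of $\beta_1$ and $\beta_2$.
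\end{abstract}

\section{Introduction}

Adagrad~\cite{duchi,mcmahan}, RMSProp~\cite{rmsprop} and Adam~\cite{adam} rescale each coordinate of a stochastic gradient using the squares of earlier gradients. This memory complicates the study of their generalization. For stochastic gradient descent (SGD), one compares runs on two neighboring training sets, and the distance between the runs obeys a scalar recursion~\cite{hardt}. For an adaptive method the two runs also have different scalings, and each of the two discrepancies feeds the other.

Nguyen, Pham, Reddi and P\'oczos~\cite{nguyen} handled this feedback by tracking both discrepancies. They derive a recursion for each (their Theorems~2 and~3), bound the operator norm of the resulting $2\times2$ matrix (their Lemma~3), and multiply these bounds. The outcome is their main result, Theorem~4, from which their stability bounds for Adam and Adagrad are deduced.

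Our starting point is that the scaling vector is an \emph{average}, and averaging does not amplify errors. The discrepancy between the scalings is therefore at most a constant times the largest parameter distance seen so far, plus a charge for each visit to the replaced example. The sum of that largest distance and those charges obeys a recursion of the same form as the one for SGD.

\textbf{Our contributions.} First, we prove \cite[Theorem~4]{nguyen} in a stronger form from this single recursion (Theorem~\ref{thm:main}). The entire proof is Appendix~\ref{app:main}, and it invokes no earlier result. Second, we make explicit a condition that the original proof uses tacitly: the two runs must agree at the burn-in time in their scalings as well as their parameters. We show by example that the bound can fail without it. Finally, we use the same averaging argument to obtain a sublinear stability bound for constant $\beta_2$, where the bound of \cite{nguyen} is exponential in $T$, and for non-zero momentum, which is left open there (Theorem~\ref{thm:momentum}).

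\section{Related Work}

\textbf{Stability.} Uniform stability is due to Bousquet and Elisseeff~\cite{bousquet}. Hardt, Recht and Singer~\cite{hardt} applied it to SGD. From them we take the coupling of the two runs, the burn-in time $t_0$, and the distinction between steps that do and do not draw the replaced example. Momentum methods are treated in \cite{ramezani} and, for smooth convex losses, in \cite{lei}. The latter work uses the familiar expansion of a moving average over past gradients, as we do.

\textbf{Generalization of adaptive methods.} The closest work is \cite{nguyen}. Our setting and constants come from there, and the elementary inequalities \eqref{eq:square} and \eqref{eq:ratio} below occur in its proofs. Lashkari and Gheibi~\cite{lashkari} consider Adam and AdamW under a convexity hypothesis, by an argument that treats the two normalized update directions as approximately equal. Huang, Zhang and Chen~\cite{huang} use three coupled recursions to analyze square-root-free variants of Adam with a constant step size. Neither result gives \cite[Theorem~4]{nguyen}, and we know of no proof of that theorem other than the original.

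\textbf{Recursions with memory.} Bounding a delayed term by a maximum over the past is a classical device for delay equations, associated with Razumikhin and Halanay~\cite{halanay}. It is also used in asynchronous optimization~\cite{feyz}. What we add is the potential \eqref{eq:potential}, which combines this device with the argument of \cite{hardt}.

\section{Preliminaries}

\subsection{Algorithmic stability}

Let $f(x,z)$ be the loss of a parameter $x\in\mathbb{R}^d$ on an example $z\in\mathcal{Z}$. For a sample $S=(z_1,\dots,z_n)$ with $n\ge2$, write $F_S(x)=\frac1n\sum_j f(x,z_j)$. Write $F(x)=\E_{z\sim\mathbb{P}}f(x,z)$ for the population risk.

\begin{definition}
A randomized algorithm $S\mapsto x_S$ is \emph{$\tau$-uniformly stable} if $\E|f(x_S,z)-f(x_{S'},z)|\le\tau$ for every $z$ and all samples $S,S'$ that differ in one position. The expectation is over the randomness of the algorithm, which the two runs share.
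\end{definition}

The next result explains the interest of this notion. None of our proofs depends on it.

\begin{theorem}[{\cite[Theorem~2.2]{hardt}}]
If $S\sim\mathbb{P}^n$ and the algorithm is $\tau$-uniformly stable, then $|\E[F(x_S)-F_S(x_S)]|\le\tau$.
\end{theorem}

\subsection{Adaptive optimization methods}

Operations on vectors are coordinatewise, and $\|\cdot\|$ is the Euclidean norm. Let $i_1,i_2,\dots$ be independent and uniform on $\{1,\dots,n\}$. Given $(x_0,m_0,v_0)$ with $v_0\ge0$, an adaptive optimization method (AOM) computes $g_t=\nabla f(x_{t-1},z_{i_t})$ and
\begin{equation}\label{eq:aom}
m_t=\theta_t m_{t-1}+(1-\theta_t)g_t,\qquad
v_t=\beta_t v_{t-1}+\alpha_t g_t^2,\qquad
x_t=x_{t-1}-\eta_t\frac{m_t}{\sqrt{v_t+\epsilon}}.
\end{equation}
Here $\epsilon>0$, and $\eta_t>0$ and $\theta_t,\beta_t\in[0,1]$ are deterministic, with $\alpha_t=1-\beta_t$. Step $t$ produces $x_t$, as in \cite[Section~3.3]{nguyen} and in the summation range of Theorem~4 there. In the terminology of that paper, constant $(\theta_t,\beta_t)$ gives Adam, without bias correction; these constants are the parameters usually called $\beta_1$ and $\beta_2$. The choice $\theta_t=0$, $\alpha_t=\alpha/t$ is called Adagrad.

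\section{Stability of adaptive optimization methods}\label{sec:main}

Throughout this section $\theta_t=0$, so $m_t=g_t$. Let $S$ and $S'$ differ only in position $i$. Run \eqref{eq:aom} on both, with the same initialization and the same indices, and mark the second run with primes. We make the following assumptions, with $\mu,L>0$.
\begin{enumerate}[nosep,label=(\arabic*)]
\item $\|\nabla f(x,z)\|\le\mu$ and $\|\nabla f(x,z)-\nabla f(y,z)\|\le L\|x-y\|$ for all $x,y,z$.
\item $|f(x,z)|\le M$ for all $x,z$.
\item All coordinates of $v_t$ and $v_t'$, for $t\ge1$, are at least a constant $\lambda_1\ge0$.
\end{enumerate}
Assumption~(3) always holds with $\lambda_1=0$. Put $\rho=\sqrt{\lambda_1+\epsilon}$ and $q=1-1/n$. The constants of \cite{nguyen} are
\begin{gather*}
U=qL\Big(\frac1\rho+\frac{\mu^2}{\rho^3}\Big),\qquad V=\frac{q\mu}{2\rho^3},\qquad W=2qL\mu,\qquad Y=\frac{2\mu}{\rho},\qquad Z=2\mu^2,\\
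D_1=U^2+V^2,\qquad D_2=\sqrt{W^2+1}+\tfrac12(W^2+1),\qquad \gamma=\sum_{k\ge1}k^{-2}.
\end{gather*}
We also set $K=\max\{U,V\}$, so that $K\le\sqrt{D_1}$.

Fix integers $1\le t_0\le T$. Let $\mathcal{E}$ be any event of positive probability, determined by $i_1,\dots,i_{t_0}$, on which $x_{t_0}=x'_{t_0}$. Define
\[
\delta_t=\|x_t-x_t'\|,\qquad \sigma_t=\|v_t-v_t'\|,\qquad
\Delta_t=\E[\delta_t\mid\mathcal{E}],\qquad \Sigma_t=\E[\sigma_t\mid\mathcal{E}].
\]
The event that matters for stability is
\[
\mathcal{E}_0=\{i_s\ne i\text{ for all }s\le t_0\}.
\]
On it the two runs coincide up to time $t_0$, so $\Sigma_{t_0}=0$. The following lemma is the burn-in argument of \cite{hardt}; its proof is in Appendix~\ref{app:burn}.

\begin{lemma}\label{lem:burn}
Under assumptions (1) and (2), with $\mathcal{E}=\mathcal{E}_0$, every $z$ satisfies
\[
\E|f(x_T,z)-f(x_T',z)|\le\frac{2Mt_0}{n}+\mu\Delta_T .
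\]
\end{lemma}

The task is thus to bound $\Delta_T$.

\begin{theorem}\label{thm:main}
Under assumptions (1) and (3), with $P_t=\prod_{k=t+1}^T(1+K\eta_k)$,
\begin{equation}\label{eq:general}
\Delta_T\le P_{t_0}\Sigma_{t_0}+\frac1n\sum_{t=t_0+1}^T P_t\,(\eta_tY+\alpha_tZ).
\end{equation}
In particular, if $\eta_t=c/t$ and $\Sigma_{t_0}=0$, then
\begin{align}
\Delta_T&\le\frac1n\sum_{t=t_0+1}^T\Big(\frac Tt\Big)^{cK}\Big(\frac{cY}{t}+\alpha_tZ\Big)\label{eq:clean}\\
&\le\frac1n\exp\Big(\frac{\gamma c^2D_1}{2}\Big)\sum_{t=t_0+1}^T
\exp\Big(D_2\sum_{k=t+1}^T\alpha_k\Big)\Big(\frac Tt\Big)^{c\sqrt{D_1}}\Big(\frac{cY}{t}+\alpha_tZ\Big).\label{eq:original}
\end{align}
\end{theorem}

The proof, in Appendix~\ref{app:main}, follows the potential
\begin{equation}\label{eq:potential}
\Phi_t=r_t+b_t,\qquad r_t=\max_{t_0\le s\le t}\delta_s,\qquad
b_t=\sigma_{t_0}+Z\sum_{t_0<s\le t,\ i_s=i}\alpha_s .
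\end{equation}
A step that draws the replaced example adds at most $\eta_tY+\alpha_tZ$ to it. Any other step multiplies it by at most $1+K\eta_t/q$.

\begin{remark}\label{rem:condition}
Inequality \eqref{eq:original} is the bound of \cite[Theorem~4]{nguyen}. The inner sum is printed there with $\alpha_t$ in place of $\alpha_k$, and \eqref{eq:clean} implies either version. That paper writes its conditioning event as $\{\delta_{t_0}=0\}$, but its proof starts the vector $(\Delta_t,\Sigma_t)$ from zero and so also uses $\Sigma_{t_0}=0$. This condition cannot be omitted: Appendix~\ref{app:example} gives an instance with $\mathcal{E}=\{\delta_{t_0}=0\}$ in which \eqref{eq:original} is false. Inequality \eqref{eq:general} covers that event too and supplies the missing term. The stability bounds lose nothing, because Lemma~\ref{lem:burn} uses $\mathcal{E}_0$.
\end{remark}

Combining the lemma and the theorem gives the following bound, proved in Appendix~\ref{app:adagrad}.

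\begin{corollary}[Stability bound for Adagrad]\label{cor:adagrad}
Assume (1)--(3), $\eta_t=c/t$ and $\alpha_t\le\alpha/t$. For any $A\ge cK$, put $B=\mu(cY+\alpha Z)/A$. Then for every $z$ and every $1\le t_0\le T$,
\[
\E|f(x_T,z)-f(x_T',z)|\le\frac1n\Big[2Mt_0+B\Big(\frac T{t_0}\Big)^A\Big].
\]
Consequently the method is $\tau$-uniformly stable with $\tau=(4M+B)\,T^{A/(A+1)}/n$.
\end{corollary}

\begin{remark}
Taking $A=c\sqrt{D_1}+\alpha D_2$ gives \cite[Corollary~2]{nguyen} without its factor $\exp(\gamma c^2D_1/2)$, and gives the rate in \cite[Corollary~3]{nguyen}. Taking $A=cK$ gives a smaller exponent, in which $\alpha$ does not appear.
\end{remark}

\section{Stability of adaptive optimization methods with momentum}

We now allow any $\theta_t,\beta_t\in[0,1]$. The vector $m_t$ is an average too, so a running maximum controls both moment estimates at once. Lemma~\ref{lem:burn} holds with the same proof.

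\begin{theorem}\label{thm:momentum}
Assume (1) and (3), let $\|m_0\|\le\mu$, and take $\mathcal{E}=\mathcal{E}_0$. Then
\begin{equation}\label{eq:momentum}
\Delta_T\le\frac{2\mu}{(n-1)L}\Big[\prod_{t=t_0+1}^T(1+U\eta_t)-1\Big].
\end{equation}
If moreover (2) holds and $\eta_t=c/t$, the method is $\tau$-uniformly stable with
\[
\tau=\frac{4M+2\mu^2/L}{n-1}\;T^{cU/(cU+1)}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:momentum} and is independent of Theorem~\ref{thm:main}.

\begin{remark}
For $\theta_t=0$ and $\beta_t=\beta$, the bound in \cite[Corollary~1]{nguyen} contains the factor $\exp((1-\beta)D_2T)$. Theorem~\ref{thm:momentum} shows that this factor comes from the method of proof. It does not rule out the dependence on $\beta$ seen in the experiments of \cite{nguyen}, since it is only a worst-case upper bound and the best value of $\lambda_1$ may depend on $\beta$. As in that paper, the exponent is close to $1$ when $\lambda_1+\epsilon$ is small.
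\end{remark}

\section{Conclusion}

Because the moment estimates of an adaptive method are averages, its stability can be analyzed with one scalar recursion, as for SGD. This shortens the proof of the main theorem of \cite{nguyen}, removes its exponential factors, and extends the sublinear rate to Adam with arbitrary averaging parameters. We have not determined whether the exponent $cU/(cU+1)$ is optimal.

\appendix

\section{Proof of Lemma~\ref{lem:burn}}\label{app:burn}

By the union bound, $\mathcal{E}_0$ fails with probability at most $t_0/n$, and the two losses then differ by at most $2M$. On $\mathcal{E}_0$ we bound their difference by $\mu\delta_T$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

If $\|a\|,\|a'\|\le\mu$ and all coordinates of $u,u'$ are at least $\lambda_1$, then
\begin{align}
\|a^2-a'^2\|&\le\min\{Z,\ 2\mu\|a-a'\|\},\label{eq:square}\\
\Big\|\frac{a}{\sqrt{u+\epsilon}}-\frac{a'}{\sqrt{u'+\epsilon}}\Big\|
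&\le\min\Big\{Y,\ \frac{\|a-a'\|}{\rho}+\frac{\mu\|u-u'\|}{2\rho^3}\Big\}.\label{eq:ratio}
\end{align}
The bounds $Z$ and $Y$ follow from the triangle inequality. The other two hold because $y\mapsto y^2$ is $2\mu$-Lipschitz on $[-\mu,\mu]$, while $y\mapsto(y+\epsilon)^{-1/2}$ is bounded by $1/\rho$ and is $1/(2\rho^3)$-Lipschitz on $[\lambda_1,\infty)$.

Let $\Phi_t=r_t+b_t$ be as in \eqref{eq:potential}, and fix $t>t_0$.

\medskip\noindent\textbf{Case 1: $i_t=i$.} By \eqref{eq:ratio}, $\delta_t\le\delta_{t-1}+\eta_tY$. Hence $\Phi_t\le\Phi_{t-1}+\eta_tY+\alpha_tZ$.

\medskip\noindent\textbf{Case 2: $i_t\ne i$.} Here $b_t=b_{t-1}$. By \eqref{eq:aom}, $v_t-v_t'$ is a convex combination of $v_{t_0}-v_{t_0}'$ and the vectors $g_s^2-g_s'^2$ for $t_0<s\le t$, in which $g_s^2-g_s'^2$ has weight $\alpha_s\beta_{s+1}\cdots\beta_t\le\alpha_s$. By \eqref{eq:square}, the initial term and the terms with $i_s=i$ together contribute at most $b_{t-1}$ to its norm. For every other $s$, including $s=t$, we have $\|g_s-g_s'\|\le L\delta_{s-1}\le Lr_{t-1}$. So \eqref{eq:square} gives
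\[
\sigma_t\le 2\mu Lr_{t-1}+b_{t-1}.
\]
Now \eqref{eq:ratio} yields
\[
\delta_t\le\delta_{t-1}+\eta_t\Big(\frac{Lr_{t-1}}{\rho}+\frac{\mu\sigma_t}{2\rho^3}\Big)
\le r_{t-1}+\frac{\eta_t}{q}\,(Ur_{t-1}+Vb_{t-1}).
\]
The right side also bounds $r_t=\max\{r_{t-1},\delta_t\}$. Hence $\Phi_t\le(1+K\eta_t/q)\,\Phi_{t-1}$.

\medskip
The two cases have probabilities $1/n$ and $q$, independently of the earlier indices, which determine $\mathcal{E}$ and $\Phi_{t-1}$. Therefore
\[
\E[\Phi_t\mid\mathcal{E}]\le(1+K\eta_t)\,\E[\Phi_{t-1}\mid\mathcal{E}]+\frac{\eta_tY+\alpha_tZ}{n}.
\]
Since $\E[\Phi_{t_0}\mid\mathcal{E}]=\Sigma_{t_0}$ and $\delta_T\le\Phi_T$, iterating proves \eqref{eq:general}. For $\eta_t=c/t$ we have $P_t\le\exp(cK\sum_{k=t+1}^T1/k)\le(T/t)^{cK}$, which gives \eqref{eq:clean}. Finally, \eqref{eq:original} follows because $K\le\sqrt{D_1}$ and both exponential factors are at least $1$. \qed

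\section{Proof of Corollary~\ref{cor:adagrad}}\label{app:adagrad}

With $\mathcal{E}=\mathcal{E}_0$, inequality \eqref{eq:clean} gives
\[
\mu\Delta_T\le\frac{\mu(cY+\alpha Z)}{n}\,T^A\int_{t_0}^\infty y^{-A-1}\,dy=\frac Bn\Big(\frac T{t_0}\Big)^A,
\]
and Lemma~\ref{lem:burn} gives the first claim. For the second, let $r=A/(A+1)$ and $t_0=\lceil T^r\rceil\le T$. Then $t_0\le2T^r$ and $(T/t_0)^A\le T^r$. \qed

\section{Proof of Theorem~\ref{thm:momentum}}\label{app:momentum}

All expectations below are conditional on $\mathcal{E}_0$. For $t\ge t_0$ put
\[
e_t=qL\max_{t_0\le s\le t}\Delta_s+\frac{2\mu}{n}.
\]
Let $t_0<s\le t$. Splitting according to whether $i_s=i$ gives $\E\|g_s-g_s'\|\le qL\Delta_{s-1}+2\mu/n\le e_{t-1}$. The vector $m_t-m_t'$ is a convex combination, with deterministic weights, of $0$ and these differences $g_s-g_s'$. The same holds for $v_t-v_t'$ with the differences $g_s^2-g_s'^2$. Using \eqref{eq:square}, we get
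\[
\E\|m_t-m_t'\|\le e_{t-1},\qquad \E\|v_t-v_t'\|\le2\mu e_{t-1}.
\]
Since $\|m_t\|,\|m_t'\|\le\mu$, inequality \eqref{eq:ratio} now gives
\[
\Delta_t\le\Delta_{t-1}+\eta_t\Big(\frac1\rho+\frac{\mu^2}{\rho^3}\Big)e_{t-1},
\qquad\text{and so}\qquad e_t\le(1+U\eta_t)\,e_{t-1}.
\]
As $e_{t_0}=2\mu/n$ and $qL\Delta_T\le e_T-2\mu/n$, this proves \eqref{eq:momentum}. For $\eta_t=c/t$ the product is at most $(T/t_0)^{cU}$. Apply Lemma~\ref{lem:burn} with $t_0$ chosen as in Appendix~\ref{app:adagrad} for $A=cU$. \qed

\section{The example for Remark~\ref{rem:condition}}\label{app:example}

This appendix is not used in any proof above. It shows that \eqref{eq:original} can fail for $\mathcal{E}=\{\delta_{t_0}=0\}$ if the condition $\Sigma_{t_0}=0$ is dropped, even with $t_0\le n$, bounded $v_t,v_t'$ and all $\alpha_t\in(0,1)$, as \cite{nguyen} requires.

Take $d=1$, $x_0=v_0=0$, $\epsilon=1$, $\lambda_1=0$ and $T=t_0+1$. Let the losses have derivatives
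\[
\nabla f(x,z_j)=-1\quad(j\ne i),\qquad \nabla f(x,z_i)=-4,\qquad \nabla f(x,z_i')=4\min\{\max\{x,0\},1\}.
\]
All iterates satisfy $|x|\le4\sum_{t\le T}\eta_t$. Outside a bounded interval containing this range, let the derivatives fall linearly to zero over unit length, so that the losses are bounded. Assumptions (1)--(3) then hold with $\mu=L=4$. We have $v_t,v_t'\le16$, $Y=8$ and $D_1\le68^2+2^2$.

For large $t_0$ put
\[
H=\sum_{t=2}^{t_0}\frac1t,\qquad c=\frac1H,\qquad \alpha_1=a:=\frac1{2H}+\frac1{H^2},
\qquad\text{so that}\quad\sqrt{1+16a}=1+\frac4H .
\]
For now let $\alpha_t=0$ for $t\ge2$. Consider two disjoint events, each of probability $q^{t_0}/n$.

\medskip\noindent\textbf{Event 1: $i$ is drawn only at step $T$.} Both runs have second-moment estimate $a$, and $x_{t_0}=x'_{t_0}=(1+1/H)/\sqrt{1+a}\ge1$. The last gradients are $-4$ and $4$, so $\delta_T=8\eta_T/\sqrt{1+a}$.

\medskip\noindent\textbf{Event 2: $i$ is drawn only at step $1$.} Now $v_t=16a$ and $v_t'=0$ for $t\ge1$, and
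\[
x_{t_0}=\frac{c(4+H)}{\sqrt{1+16a}}=1=cH=x'_{t_0}.
\]
The last gradients are both $-1$, so $\delta_T=\eta_T(1-1/\sqrt{1+16a})=4\eta_T/(H+4)$.

\medskip
Both events lie in $\{\delta_{t_0}=0\}$. Hence
\[
\frac{n\Delta_T}{\eta_T}\ge q^{t_0}\Big(\frac8{\sqrt{1+a}}+\frac4{H+4}\Big)=q^{t_0}\Big(8+\frac2H+O(H^{-2})\Big).
\]
On the other hand, \eqref{eq:original} asserts that $n\Delta_T/\eta_T\le8\exp(\gamma D_1/(2H^2))=8+O(H^{-2})$. The implied constants are absolute. Choosing first $t_0$ and then $n\ge t_0$ large therefore violates \eqref{eq:original} strictly.

It remains to make all $\alpha_t$ positive. Keep $t_0$, $n$ and $c$ fixed, and set $\alpha_t=\zeta$ for $t\ge2$. On each of the two events the iterates are deterministic continuous functions of $(\alpha_1,\zeta)$. On Event~2 with $\zeta=0$, the difference $x_{t_0}-x_{t_0}'$ is strictly decreasing in $\alpha_1$ and vanishes at $a$. By the intermediate value theorem, for small $\zeta>0$ it vanishes at some $\alpha_1(\zeta)$, with $\alpha_1(\zeta)\to a$ as $\zeta\to0$. With this choice both events still lie in $\{\delta_{t_0}=0\}$, and by continuity the strict violation persists for small $\zeta>0$. \qed

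\end{document}
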